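\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\bP}{\bar\Phi}

\title{How Stable Can Balancing Weights Be?\\
The Exact Frontier Between Stability and Precision\\ in Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Outcome-blind weights can adjust a randomized trial for baseline covariates, and analysts want those weights to be nearly equal. We find how much precision this preference costs. For any restriction on the Lorenz curve of the weights, including bounds on their variance, range, or maximum, we obtain the exact limiting minimax regret against regression adjustment as the number of covariates grows. The answer compares the restriction with the Gaussian isoperimetric profile. Full efficiency for all covariate matrices requires the \emph{infimum} of the ratio of the two curves to be at least one. For Gaussian covariates, only the \emph{average} of that ratio must be at least one. Exactly unbiased weights attain both frontiers. As a consequence, adjustment needs no weighted software: with $n$ participants and $q=o(n)$ covariate functions, discarding any number that is large compared with $\sqrt{nq}$ and small compared with $n$ lets the unadjusted analysis achieve the full gain, simultaneously for all Hadamard differentiable estimands.
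\end{abstract}

\section{Introduction}

We determine how much precision covariate adjustment can deliver when the weights that carry it out must stay close to one. The answer is explicit and covers the usual meanings of ``close.'' It includes the case in which the only permitted operation is to leave a few participants out of an unweighted analysis.

Irish, Zubizarreta and Luedtke (2026) propose adjusting a trial with one vector of stable balancing weights (SBWs; Zubizarreta, 2015), computed without the outcomes. With a fixed number of covariates, they show that these weights extend the gain of regression adjustment (Lin, 2013) to Hadamard differentiable estimands. Their construction measures stability by variance, and it requires software that accepts weights. They also ask what would be gained by relaxing exact balance in their quadratic program. We ask a question that is not tied to that program. Given any requirement on the spread of the weights, what is the best that any outcome-blind weighting can do? In particular, what can be done when all nonzero weights must be equal?

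Classical theory does not distinguish among such requirements. With a fixed number of covariates and fixed bounds, range-restricted calibration is first-order equivalent to regression (Deville and S\"arndal, 1992). Work on restrictions that bind has concentrated on computation (Espuny-Pujol et al., 2018). For trials with many covariates, bias corrections have extended regression adjustment (Lei and Ding, 2021) to $q=o(n)$ and beyond (Lu et al., 2023; Zhao et al., 2024). Exactly unbiased adjustments are available (Wu and Gagnon-Bartsch, 2018; Chang et al., 2024), as is calibration on a growing number of variables (Ma et al., 2026). These results do not impose a stability requirement. We cover the whole range $q=o(n)$ under such a requirement, with exact unbiasedness and a matching lower bound.

Improving balance by discarding observations is also an established idea. It underlies cardinality matching (Zubizarreta et al., 2014) and thinning (Dwivedi et al., 2019; Smirnov and Vershynin, 2025). The thinning results bound the discrepancy of the variables used for selection, up to constants or logarithms. In a trial one must also control the error for an arbitrary unseen outcome, and we find the exact constant for that problem.

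Our contributions are the following.
\begin{enumerate}
\item We find the limiting minimax regret under every Lorenz-curve restriction, and show that equal strata are the least favorable covariates.
\item We find a second exact frontier for the most favorable covariates with even leverage, a class that includes Gaussian covariates.
\item We attain both frontiers with weights that are nonnegative, exactly unbiased, and within the restriction for every assignment.
\item We obtain the exact trade-off between precision and the number of discarded participants, and show that unweighted analyses can be efficient for all Hadamard differentiable estimands at once.
\end{enumerate}

\section{Setup}

\subsection{Sample and estimands}

The assignments $A_1,\dots,A_n$ are independent Bernoulli$(p)$ variables, with $p\in(0,1)$ fixed. Weights are built one arm at a time, so we describe the treated arm $S=\{i:A_i=1\}$, of size $N$. Until Section~\ref{sec:many}, the covariates and the vector $y\in\mathbb R^n$ of potential outcomes under treatment are fixed. The target is the mean $\bar y$. Taking $y$ to be a vector of indicators covers distribution functions.

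Let $H$ be the orthogonal projection onto the span of the centered covariate columns. It has rank $q$, satisfies $H\one=0$, and has leverages $h_i=H_{ii}$. We assume
\begin{equation}\label{eq:regime}
\max_i h_i\le\kappa,\qquad \kappa=\kappa_n\to0,\qquad n\kappa\to\infty .
\end{equation}
We say that leverage is \emph{even} if $\min_ih_i/\kappa\to1$. Then $\kappa\sim q/n$, and \eqref{eq:regime} says that $q\to\infty$ and $q=o(n)$. Put
\[
\varepsilon_i=\frac{A_i-p}{\sqrt{p(1-p)}},\qquad \tau=\sqrt{\frac{1-p}{p}},\qquad s=\tau\sqrt\kappa .
\]

A \emph{rule} is a random vector $w\in[0,\infty)^n$ that vanishes off $S$ and sums to $N$. It may depend on covariates, assignments and external randomness, but not on $y$. Its estimator is $\widehat\mu_w(y)=w^\top y/N$, whose error is counted as zero when $N=0$. The rule is \emph{unbiased} if $\E[w\mid N]=(N/n)\one$. Its \emph{regret} is
\[
\Reg(w,H)=\sup_{y\perp\one,\ \|y\|=1}\Big\{\frac{n^2}{\tau^2}\,\E\,\widehat\mu_w(y)^2-\|(I-H)y\|^2\Big\}.
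\]
The first term is the mean squared error in units of the first-order unadjusted variance. The second is $1-R^2$, the corresponding value for regression adjustment with known coefficients. Regret $0.05$ thus means that, for every outcome, the rule exceeds this benchmark by at most $5\%$ of the unadjusted variance.

\subsection{Stability budgets}

For a mean-zero random variable $V$, define its \emph{Lorenz gap}
\[
\Lambda_V(u)=\inf_{t\in\mathbb R}\{tu+\E(V-t)_+\},\qquad 0\le u\le1 .
\]
This is the integral over $[0,u]$ of the decreasing quantile function of $V$. Write $\Lambda_w$ for the gap of $w_i-1$ with $i$ drawn uniformly from $S$. It is the excess share of the total weight held by the most heavily weighted fraction $u$ of the arm.

A \emph{profile} is a continuous concave function $L:[0,1]\to[0,\infty)$ that is positive on $(0,1)$. A \emph{budget} $\cL$ is a nonempty family of profiles, not depending on $n$. A rule \emph{respects} $\cL$ if each of its realizations satisfies $\Lambda_w\le sL$ for some $L\in\cL$. The inequality $\Lambda_V\le\Lambda_{V'}$ holds exactly when $\E\ell(V)\le\E\ell(V')$ for all convex $\ell$ (Shaked and Shanthikumar, 2007, Theorem~3.A.5). Budgets can therefore express a bound on any such measure of the dispersion of $(w_i-1)/s$.

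Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$, and $\bP=1-\Phi$. Its Lorenz gap is the Gaussian isoperimetric profile $\cI=\varphi\circ\Phi^{-1}$. Let $\cM_L$ be the least concave majorant of $(\cI-L)_+$, and define
\[
\rho(L)=\int_0^1\cM_L'(u)^2\,du,\qquad \Gamma(L)=\int_0^1\frac{L(u)}{\cI(u)}\,du .
\]
For a budget, put $\rho(\cL)=\inf_{L\in\cL}\rho(L)$ and $\Gamma(\cL)=\sup_{L\in\cL}\Gamma(L)$. The two frontiers will be $\rho(\cL)$ and $\{1-\Gamma(\cL)\}_+^2$.

\subsection{Illustration of the frontiers}

Table~\ref{tab} evaluates the frontiers for four budgets. Under a variance bound, the criterion used by SBWs, they coincide. Under a cap, the geometry of the covariates matters. Weights confined to $1\pm\sqrt{\pi/2}\,s$ can be fully efficient for Gaussian covariates, but leave regret $0.084$ for equal strata.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
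\toprule
Restriction & Profiles & Worst case & Gaussian covariates\\
\midrule
Standard deviation $\le cs$ & $\Lambda_V$, $0<\E V^2\le c^2$ & $(1-c)_+^2$ & $(1-c)_+^2$\\
$|w_i-1|\le cs$ & $c\min(u,1-u)$ & $\E(|Z|-c)_+^2$ & $(1-c\sqrt{2/\pi})_+^2$\\
$w_i\le1+cs$ & $cu$ & $\Var\{(Z-t_c)_+\}$ & $0$\\
Mean of $(w_i-1)_+\le cs$ & $c$ & $\E\min(|Z|,t_c')^2$ & $0$\\
\bottomrule
\end{tabular}
\caption{Smallest limiting regret under restrictions on $(w_i)_{i\in S}$, for $c>0$. The thresholds solve $\E(t_c-Z)_+=c$ and $\E(Z-t_c')_+=\min\{c,\varphi(0)\}$. The entries are derived in Appendix~\ref{app:one}.}
\label{tab}
\end{table}

The third row also governs deletion. In a 1:1 trial with $q$ equal strata, optimally discarding $0.20\sqrt{nq}$, $0.54\sqrt{nq}$, or $1.00\sqrt{nq}$ members of an arm leaves limiting regret of about $0.34$, $0.07$, or $0.006$.

\section{Algorithm}

Call a symmetric matrix $K$ \emph{admissible} if $0\preceq K\preceq I$, $K\one=0$, and its diagonal entries, again written $h_i$, are at most $\kappa\le1$. We use $K=H$ except in Section~\ref{sec:many}. Give participant $i$ the score
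\[
T_i=-h_i^{-1/2}\sum_{l\ne i}K_{il}\,\varepsilon_l ,
\]
with $T_i=0$ if $h_i=0$. The score is large when the arm is short of participants who resemble $i$. The linear weights $1+\tau\sqrt{h_i}\,T_i$ are of the diagonal-free form used in higher-order bias corrections (Zhao et al., 2024). Algorithm~\ref{alg:w} passes each score through a bounded function $f$, enforces the budget, and then removes the resulting bias exactly. Below, $\bar x_S$ denotes the mean of a vector $x$ over $S$. All expectations are over the known randomization.

\begin{algorithm}[ht]
\caption{Unbiased weights within a stability budget}\label{alg:w}
\begin{algorithmic}[1]
\Require Admissible $K$, bounded $f$, profile $L$, slack $\eta\in(0,1/2)$.
\State \textbf{Small arm.} If $N<np/2$, return $w=A$.
\State \textbf{Tilt.} Set $\theta_i=\tau\sqrt{h_i}\{f(T_i)-\E f(T_i)\}$ and $v_i=A_i(\theta_i-\bar\theta_S)$.
\State \textbf{Budget check.} Unless $\Lambda_{A+v}\le(1-\eta)sL$, reset $v=0$.
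\State \textbf{Bias check.} Set $b=\frac{n-1}{N-1}\E[v\mid N]$. If $\|b\|_\infty>\eta sL(1/2)$, return $w=A$.
\State \textbf{Return} $w_i=A_i+v_i-A_i(b_i-\bar b_S)$.
\end{algorithmic}
\end{algorithm}

Setting $L=\infty$ switches off the two checks.

\begin{proposition}[Finite-sample properties]\label{prop}
If $np\ge4$ and $20s\|f\|_\infty\le1$, then Algorithm~\ref{alg:w} is an unbiased rule. It always satisfies $\Lambda_w\le sL$ and $\|w-A\|_\infty\le20s\|f\|_\infty$.
\end{proposition}

Algorithm~\ref{alg:d} converts weights into a subset by pivotal sampling (Deville and Till\'e, 1998; Srinivasan, 2001). Since $\E[\widetilde w\mid A]=w$, it preserves unbiasedness.

\begin{algorithm}[ht]
\caption{Adjustment by deletion}\label{alg:d}
\begin{algorithmic}[1]
\Require Fraction $\delta\le1/2$, $k=\lfloor\delta N\rfloor$, and weights with $\max_iw_i\le N/(N-k)$.
\State \textbf{Retention probabilities.} Set $\nu=(1-k/N)w$ and $R=\nu$.
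\State \textbf{Round.} While two entries $R_i,R_j$ lie in $(0,1)$, move $R$ by a mean-zero step to one of the two endpoints of its segment in $[0,1]^n$ in direction $e_i-e_j$.
\State \textbf{Return} the $N-k$ participants with $R_i=1$, that is, the rule $\widetilde w=NR/(N-k)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties of stable weighting}

\subsection{The two frontiers}

\begin{theorem}[Worst-case frontier]\label{thm:worst}
Let $\kappa\to0$ and $n\kappa\to\infty$. For every budget $\cL$,
\[
\lim_{n\to\infty}\ \sup_{H:\ \max_ih_i\le\kappa}\ \ \inf_{w\text{ respects }\cL}\Reg(w,H)=\rho(\cL).
\]
The limit is the same if only unbiased rules are allowed. The supremum is asymptotically attained by the indicators of strata of sizes $\{1+o(1)\}/\kappa$.
\end{theorem}

For a single profile, the limit vanishes exactly when $L\ge\cI$. To be efficient for all covariates, the weights must be allowed to be at least as dispersed as $N(1,s^2)$ under every convex measure at once.

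The quantity $\rho(L)$ is the squared distance from $Z$ to the variables with Lorenz gap at most $L$. Its concave-majorant formula is a version of the known formula for Wasserstein projection in convex order (Alfonsi et al., 2020). The work lies in reducing the trial to this scalar problem. The scores may be strongly dependent, yet we show that the errors made by transforming them are never worse than those for independent strata. For Gaussian scores this is the linearized geometric Brascamp--Lieb inequality (see Barthe et al., 2011). Lemma~\ref{lem:var} proves the version needed for binary assignments, with an error that does not depend on $q$.

Other covariates can be easier. Write $H\circ H$ for the entrywise square of $H$. Call a sequence of projections \emph{diffuse} if leverage is even and
\begin{equation}\label{eq:diffuse}
\sup_{x\perp\one,\ \|x\|=1}x^\top(H\circ H)x=o(\kappa).
\end{equation}

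\begin{theorem}[Best-case frontier]\label{thm:best}
Assume \eqref{eq:regime}. If $\Gamma(\cL)<1$, assume also that the members of $\cL$ lie below one profile $\bar L$ with $\Gamma(\bar L)<\infty$.
\begin{enumerate}
\item[(a)] If leverage is even, every sequence of rules respecting $\cL$ has $\liminf\Reg(w,H)\ge\{1-\Gamma(\cL)\}_+^2$.
\item[(b)] If $H$ is diffuse, unbiased rules respecting $\cL$ attain this bound. Uniformly over unit vectors $y\perp\one$, they satisfy
\[
n^2\tau^{-2}\,\E\,\widehat\mu_w(y)^2\le\|(I-H)y\|^2+\{1-\Gamma(\cL)\}_+^2\|Hy\|^2+o(1).
\]
\item[(c)] Suppose the covariate vectors are independent draws from a nonsingular Gaussian law on $\mathbb R^q$, with $q/\log n\to\infty$ and $q/n\to0$. Then, with $\kappa=\max_ih_i$, the relation $\kappa\sim q/n$ and the limits defining diffuseness hold in probability.
\end{enumerate}
\end{theorem}

The envelope condition is automatic for a single profile and holds throughout Table~\ref{tab}. For a single profile, the two theorems say that full efficiency is attainable in the worst case exactly when $\inf L/\cI\ge1$, and in the diffuse case exactly when $\int_0^1L/\cI\ge1$. The rules in (b) are asymptotically no worse than the unadjusted estimator for any outcome, however small the budget.

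\subsection{Unweighted analysis of many estimands}\label{sec:many}

A \emph{$\delta$-deletion rule} discards at most $\delta N$ members of the arm and weights the rest equally.

\begin{corollary}[The price of an unweighted analysis]\label{cor}
Assume \eqref{eq:regime} and $\delta/s\to c\in(0,\infty)$. With the infimum taken over $\delta$-deletion rules, the limit in Theorem~\ref{thm:worst} is $\Var\{(Z-t_c)_+\}>0$. For diffuse $H$ the optimal regret tends to zero. Unbiased deletion rules attain both limits.
\end{corollary}

With even leverage, the number discarded is about $c\sqrt{p(1-p)nq}$. Thus $O(\sqrt{nq})$ deletions cannot make the regret vanish for strata, while by a diagonal argument $o(\sqrt{nq})$ deletions do so for diffuse covariates.

We now return to the sampling model of Irish et al.\ (2026) and drop all conditions on leverage. Let $(X_i,Y_i(0),Y_i(1))$ be independent draws from a fixed law, independent of the assignments. Let $P_a$ be the law of $O_i^a=(X_i,Y_i(a))$, and put $p_a=P(A_i=a)$. Let $\mathcal V$ be a uniformly bounded, pointwise measurable VC class, such as the lower-orthant indicators. Let $\mathcal B_n$ be spanned by the constant and $q_n\ge1$ functions of $X$. We consider two cases:
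\begin{enumerate}
\item[(i)] $\mathcal B_n=\mathcal B\subset L^2(P_X)$ is fixed, and $m_ag$ is the $L^2(P_a)$ projection of $g$ onto $\mathcal B$;
\item[(ii)] the distance from each element of $L^2(P_X)$ to $\mathcal B_n$ tends to zero, and $m_ag=\E_{P_a}[g\mid X]$.
\end{enumerate}

\begin{theorem}[Efficiency without weights]\label{thm:many}
Let $\delta_n\to0$ and $n\delta_n/\sqrt{nq_n}\to\infty$. In either case there are unbiased $\delta_n$-deletion rules whose retained participants have empirical distributions $\widetilde P_0,\widetilde P_1$ satisfying, uniformly in $g\in\mathcal V$,
\begin{equation}\label{eq:IF}
\sqrt n(\widetilde P_a-P_a)g=\frac1{\sqrt n}\sum_{i=1}^n\Big[\frac{1\{A_i=a\}}{p_a}\{g(O_i^a)-m_ag(X_i)\}+m_ag(X_i)-P_ag\Big]+o_P(1).
\end{equation}
Let $\Psi$ be real-valued and Hadamard differentiable at $(P_0,P_1)\in\ell^\infty(\mathcal V)^2$, tangentially to the pairs whose $a$th component is uniformly $L^2(P_a)$-continuous. Then $\sqrt n\{\Psi(\widetilde P_0,\widetilde P_1)-\Psi(P_0,P_1)\}$ has a centered normal limit. Its variance is that of the SBW influence function in case (i), and the semiparametric efficiency bound in case (ii).
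\end{theorem}

Inference can avoid weights too. Split the trial in advance into a fixed number of equal parts, at least two, and apply the procedure within each. The estimates are independent and have the same normal limit. When that limit is nondegenerate, their usual $t$-interval has asymptotically exact coverage, as in the method of batch means.

\section{Discussion}

The precision available from stable weights is governed by a comparison between their Lorenz curve and that of a normal distribution. Exact unbiasedness has no first-order cost. Requiring an unweighted analysis costs the same as capping the weights.

These are asymptotic statements for simple randomization, and we report no simulations. Deletion adds a variance of relative order $\delta$, which vanishes in the limit but will matter in small trials. When software accepts weights, Algorithm~\ref{alg:w} should be used without rounding. The frontiers concern one arm at a time, and a restricted class of contrasts, such as constant treatment effects, may allow a better one. We have also not determined the exact order, below $\sqrt{nq}$, of the number of deletions needed for Gaussian covariates.

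\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alfonsi, A., Corbetta, J. and Jourdain, B. (2020). Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87.

Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85.

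Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174.

Espuny-Pujol, F., Morrissey, K. and Williamson, P. (2018). A global optimisation approach to range-restricted survey calibration. \emph{Stat. Comput.} 28.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Irish, K., Zubizarreta, J. and Luedtke, A. (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. \emph{Ann. Appl. Stat.} 7.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

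Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Smirnov, G. and Vershynin, R. (2025). Thinning to improve two-sample discrepancy. arXiv:2506.20932.

Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. \emph{Proc. FOCS}.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42.

Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

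Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Ann. Appl. Stat.} 8.
\par\endgroup

\appendix
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\section*{\LARGE Appendices}

Constants $C$ depend only on $p$ and on functions explicitly held fixed. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_{\psi_2}$ are the $L^2$ and sub-Gaussian norms. A function is \emph{regular} if it and its first four derivatives are bounded. We write $Q=I-\one\one^\top/n$.

\section{The one-dimensional problems}\label{app:one}

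Lorenz gaps are concave and subadditive in $V$. Concavity and nonnegativity of a profile give
\begin{equation}\label{eq:ratio}
L(u')\le L(u)\max\Big\{\frac{u'}u,\frac{1-u'}{1-u}\Big\},\qquad 0<u<1,\quad0\le u'\le1 .
\end{equation}
If $\E V=0$, $\psi$ is nondecreasing and Lipschitz, and $V\psi(X)$ is integrable, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\E[V\psi(X)]=\int\E[V1\{X>z\}]\,d\psi(z)\le\int\Lambda_V\{P(X>z)\}\,d\psi(z).
\end{equation}
Equality holds when $V$ is a nondecreasing function of $X$. A change of variables shows that $\Gamma(L)=\int L(\bP(z))\,dz$.

\begin{lemma}\label{lem:one}
Let $L$ be a profile.
\begin{enumerate}
\item[(a)] $\rho(L)=\min\{\E(Z-V)^2:\E V=0,\ \Lambda_V\le L\}$. A minimizer is $Z-r_L(Z)$, where $r_L$ is nondecreasing and $1$-Lipschitz, $\E r_L(Z)=0$, and $\Lambda_{r_L(Z)}=\cM_L\le\cI$. Moreover, $\cM_L(\bP(z))=(\cI-L)(\bP(z))$ for $dr_L$-almost every $z$.
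\item[(b)] Call $f$ \emph{feasible} if it is regular, $\E f(Z)=0$, and $\Lambda_{f(Z)}\le(1-2\eta)L$ for some $\eta\in(0,1/2)$. Over feasible $f$, the infimum of $\E\{Z-f(Z)\}^2$ is $\rho(L)$, and $\E f'(Z)$ takes every value in $(0,\Gamma(L))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\cI$ is a concave majorant of $(\cI-L)_+$, we have $0\le\cM_L\le\cI$. Put $r_L=\cM_L'\circ\bP$. Then $r_L(Z)$ has mean zero, gap $\cM_L$, and second moment $\rho(L)\le1$. If $\Lambda_V\le L$, subadditivity gives $\Lambda_{Z-V}\ge(\cI-L)_+$. Hence $\Lambda_{Z-V}\ge\cM_L$, and $\E(Z-V)^2\ge\rho(L)$.

We claim that $\cI-\cM_L$ is concave. Where $\cM_L>(\cI-L)_+$, the majorant is locally affine, so $\cI-\cM_L$ is locally concave. At every other interior point, $\cI-\cM_L$ touches its concave majorant $\min(\cI,L)$. It is thus continuous and has a local upper supporting line at every interior point, which proves the claim. Since $\cI'(\bP(z))=z$, the function $z-r_L(z)$ is nondecreasing, and $Z-r_L(Z)$ has gap $\cI-\cM_L\le L$. Finally, either $\cM_L\equiv0$, or $\cM_L>0$ on $(0,1)$ and $\cM_L$ is locally affine off $\{\cM_L=\cI-L\}$. This gives the last assertion.

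(b) Start with any mean-zero $f(Z)\in L^2$ of gap at most $L$. Take its conditional expectation on a fine finite partition, apply the Ornstein--Uhlenbeck semigroup for a short time, and multiply by $1-2\eta$. By Jensen's inequality, the first two operations do not increase the gap. The result is feasible and arbitrarily close to $f(Z)$ in $L^2$. With (a), this proves the first claim.

For the second, let $L_j(u)=\min\{L(u),ju,j(1-u)\}$ and $f_j=L_j'\circ\bP$. By \eqref{eq:layer}, $\E[Zf_j(Z)]=\Gamma(L_j)\uparrow\Gamma(L)$. Smooth as above, scale down, and use $\E f'(Z)=\E[Zf(Z)]$.
\end{proof}

\paragraph{Entries of Table~\ref{tab}.}
In the first row, the triangle inequality gives $\rho(\cL)\ge(1-c)_+^2$, and \eqref{eq:layer} with Cauchy--Schwarz gives $\Gamma(\cL)\le c$. The profile $c\cI$ attains both, and $c\sqrt{u(1-u)}$ is an envelope.

For the other rows, take $f(z)$ to be, respectively,
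\[
(-c)\vee(z\wedge c),\qquad c-(t_c-z)_+,\qquad \operatorname{sign}(z)(|z|-t_c')_+ .
\]
In each case $f$ and $r=\mathrm{id}-f$ are nondecreasing, $\E f(Z)=0$, and $\Lambda_{f(Z)}\le L$, with equality at $\bP(z)$ for $dr$-almost every $z$. By \eqref{eq:layer}, every square-integrable competitor satisfies $\E[Vr(Z)]\le\E[f(Z)r(Z)]$. Hence $\E[(Z-V)r(Z)]\ge\E r(Z)^2$, and Cauchy--Schwarz gives $\rho(L)=\E r(Z)^2$. Direct integration gives $\Gamma(L)=c\sqrt{2/\pi}$, $\infty$, and $\infty$.

\section{Sums of transformed scores}

\subsection{A dimension-free variance inequality}

Expand a function of the assignments as $F=\sum_B\widehat F_B\prod_{l\in B}\varepsilon_l$. Let $D_lF$ be its difference quotient between the two values of $\varepsilon_l$, and put $\|F\|_*^2=\sum_B\widehat F_B^2/(|B|+1)\le\E F^2$. Then
\begin{equation}\label{eq:poincare}
\Var F=\sum_l\|D_lF\|_*^2\le\sum_l\E(D_lF)^2 .
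\end{equation}

Let $K$ be admissible and $K^\circ=K-\diag(h)$. Write $T_i=\sum_l\alpha_{il}\varepsilon_l$, so that $\sqrt{h_i}\,\alpha_{il}=-K^\circ_{il}$. Rows with $h_i=0$ vanish, and we omit those indices from statements about scores. From $K^2\preceq K$, $K_{il}^2\le h_ih_l$ and $K\one=0$,
\begin{equation}\label{eq:facts}
\|K^\circ\|\le1,\quad|\alpha_{il}|\le\sqrt\kappa,\quad\sum_l\alpha_{il}^2\le1-h_i,\quad\sum_l\alpha_{il}=\sqrt{h_i},\quad\sum_i(K^\circ_{il})^2\le\kappa .
\end{equation}
The third relation is an equality when $K=H$. In that case, as $\kappa\to0$, the Lindeberg theorem and convergence of second moments give $T_i\to Z$ in the quadratic Wasserstein distance, uniformly in $i$ and $H$.

If $|g_i''|\le M$, the mean value theorem gives
\begin{equation}\label{eq:taylor}
|D_lg_i(T_i)-\alpha_{il}g_i'(T_i)|\le CM\alpha_{il}^2 .
\end{equation}
Consequently, for every assignment and every vector $x$,
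\begin{equation}\label{eq:chain}
\sum_ix_i\sqrt{h_i}\,D_lg_i(T_i)=-(K^\circ z)_l+\xi_l,\qquad z_i=x_ig_i'(T_i),\qquad\|\xi\|\le CM\sqrt\kappa\,\|x\| .
\end{equation}
The bound on $\xi$ holds because Cauchy--Schwarz and \eqref{eq:facts} give
\[
\sum_l\Big(\sum_i|x_i\alpha_{il}K^\circ_{il}|\Big)^2\le\kappa\sum_{i,l}x_i^2\alpha_{il}^2\le\kappa\|x\|^2 .
\]

\begin{lemma}\label{lem:var}
Let $F_y=\sum_iy_i\sqrt{h_i}\,r(T_i)$, where $|r''|\le M$.
\begin{enumerate}
\item[(a)] For every $y$, $\sd(F_y)\le\{\max_i\|r'(T_i)\|_*+CM\sqrt\kappa\}\|y\|$.
\item[(b)] Let $K=H$, assume \eqref{eq:regime}, and let $r=\mathrm{id}-f$ with $f$ fixed and regular. Uniformly over $H$ and unit $y$,
\[
\Var F_y\le\Var r(Z)+o(1),\qquad\Cov\{F_y,\varepsilon^\top(I-H)y\}=o(1).
\]
\item[(c)] If also $H$ is diffuse, then $\Var F_y\le\{\E r'(Z)\}^2\|Hy\|^2+o(1)$ uniformly over unit $y\perp\one$.
\end{enumerate}
\end{lemma}

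\begin{proof}
(a) Let $z_i=y_ir'(T_i)$. Applying $\|K^\circ\|\le1$ to the vector of coefficients of each set $B$ gives $\sum_l\|(K^\circ z)_l\|_*^2\le\sum_i\|z_i\|_*^2$. Combine this with \eqref{eq:poincare}, \eqref{eq:chain} and the triangle inequality.

(b) Applying \eqref{eq:poincare} and \eqref{eq:taylor} to the single variable $r(T_i)$ gives
\[
\sqrt{1-h_i}\,\|r'(T_i)\|_*\le\sd\{r(T_i)\}+CM\sqrt\kappa=\sd\{r(Z)\}+o(1).
\]
The variance bound now follows from (a). With $x=(I-H)y$, the covariance equals $\sum_lx_l\E D_lF_y=-x^\top H^\circ\E z+O(\sqrt\kappa)$. Since $Hx=0$, we have $\|H^\circ x\|\le\kappa$.

(c) By \eqref{eq:poincare} and \eqref{eq:chain}, followed by \eqref{eq:poincare} for each coordinate of $Hz$,
\[
\Var F_y\le\E\|Hz\|^2+o(1)\le\|H\E z\|^2+\sum_l\E\|HD_lz\|^2+o(1).
\]
We have $\|\E z-\E r'(Z)\,y\|=o(1)$, so it remains to show that the sum tends to zero.

Now put $x_i=y_ir''(T_i)/\sqrt{h_i}$, so that $\kappa\|x\|^2\le C$. By \eqref{eq:taylor} applied to $r'$, the matrix $(D_lz_i)_{i,l}$ is within $C\sqrt\kappa$ of $-\diag(x)H^\circ$ in Frobenius norm. Replacing $H^\circ$ by $H$ costs at most $\kappa\|x\|\le C\sqrt\kappa$. Split $x$ into its components along and orthogonal to $\one$. Using \eqref{eq:diffuse} and $\one^\top(H\circ H)\one=q\le n\kappa$,
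\[
\|H\diag(x)H\|_F^2=x^\top(H\circ H)x\le o(\kappa)\|x\|^2+2\kappa(\one^\top x)^2/n .
\]
The mean of $\sqrt\kappa\,\one^\top x$ is $o(\sqrt n)$, because $\sqrt{\kappa/h_i}\,\E r''(T_i)\to\E r''(Z)$ uniformly and $y\perp\one$. Part (a), applied to $r''$ with coefficients $\sqrt\kappa\,y_i/h_i$, bounds its standard deviation by $C/\sqrt\kappa=o(\sqrt n)$. The last display therefore has expectation $o(1)$.
\end{proof}

\subsection{Sums over one arm}

\begin{lemma}\label{lem:arm}
Let $|g_i'|,|g_i''|\le M$ with $M\ge1$. Suppose that $\theta_i=\tau\sqrt{h_i}\{g_i(T_i)-\E g_i(T_i)\}$ satisfies $|\theta_i|\le1$. For every $y$, the sum $U_y=\sum_iA_iy_i\theta_i$ satisfies
\[
\|U_y\|_{\psi_2}\le CM\|y\|,\qquad\|U_y-p\,y^\top\theta\|_2\le CM\sqrt\kappa\,\|y\| .
\]
In particular, for fixed $M$ and under \eqref{eq:regime}, $\bar\theta_S=O_P(n^{-1/2})=o_P(s)$.
\end{lemma}

\begin{proof}
Since $\theta_i$ does not depend on $A_i$, we have $\E U_y=0$ and $D_lU_y=p\tau y_l\theta_l+\sum_iA_iy_iD_l\theta_i$. By \eqref{eq:chain}, $\sum_l(D_lU_y)^2\le CM^2\|y\|^2$ for every assignment. A function $F$ of independent variables with $\sum_l(F-\inf_{\varepsilon_l}F)^2\le\sigma^2$ satisfies $P(F-\E F>t)\le e^{-t^2/(2\sigma^2)}$ (Boucheron et al., 2013, Theorem~6.7). Apply this to $\pm U_y$.

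For the second bound put $V_i=y_i\theta_i$, so that $U_y-p\,y^\top\theta=p\tau\sum_i\varepsilon_iV_i$. For $i\ne l$, we have $\E[\varepsilon_i\varepsilon_lV_iV_l]=\E[D_lV_i\,D_iV_l]$. Together with \eqref{eq:poincare} and $|D_lV_i|\le\tau M|y_iK^\circ_{il}|$, this gives
\[
\E\Big(\sum_i\varepsilon_iV_i\Big)^2\le2\sum_{i,l}\E(D_lV_i)^2\le2\tau^2M^2\kappa\|y\|^2 .
\]
The last assertion is the first bound with $y=\one$.
\end{proof}

\section{Properties of the algorithms}

Throughout this appendix, $\beta=2s\|f\|_\infty$.

\begin{proof}[Proof of Proposition~\ref{prop}]
The two early returns depend only on $N$, and $w=A$ has all the stated properties. Consider any other value of $N$, so that $N\ge2$. Then $|\theta_i|\le\beta$, $|v_i|\le2\beta A_i$ and $|b_i|\le4\beta$. Hence $\|w-A\|_\infty\le10\beta\le1$ and $w\ge0$. Both corrections vanish off $S$ and sum to zero.

Given $N$, the set $S$ is a simple random sample. Since $\one^\top b=0$,
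\[
\E[A_i(b_i-\bar b_S)\mid N]=\frac Nn\Big\{b_i-\frac1N\Big(b_i-\frac{N-1}{n-1}b_i\Big)\Big\}=\frac{N-1}{n-1}b_i=\E[v_i\mid N].
\]
This is unbiasedness. The gap of the second correction is at most $2\|b\|_\infty\min(u,1-u)$, which is at most $\eta sL(u)$ by \eqref{eq:ratio} with $u'=1/2$. Subadditivity gives $\Lambda_w\le sL$.
\end{proof}

The next lemma records standard properties of pivotal sampling.

\begin{lemma}\label{lem:round}
Let $\nu\in[0,1]^n$ have an integer sum, and obtain $R$ as in Algorithm~\ref{alg:d}. For every $x$,
\[
\Var(R^\top x)\le2\sum_i\nu_i(1-\nu_i)x_i^2,\qquad\|(R-\nu)^\top x\|_{\psi_2}\le C\|x\| .
\]
The same bounds hold for the indicator vector of a simple random sample.
\end{lemma}

\begin{proof}
The products $\prod_{i\in B}R_i$ and $\prod_{i\in B}(1-R_i)$ are concave along each step, so their means do not increase. Thus $\Cov(R)$ has nonpositive off-diagonal entries. Its rows sum to zero, and diagonal dominance gives the first bound. For $x\ge0$, expanding $\prod_i\{1+(e^{x_i}-1)R_i\}$ and using Hoeffding's lemma gives $\E e^{(R-\nu)^\top x}\le e^{\|x\|^2/8}$. The same holds for $\one-R$. Split a general $x$ into its positive and negative parts. Finally, rounding a constant vector after a uniformly random relabeling produces a simple random sample.
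\end{proof}

\begin{lemma}\label{lem:expand}
Under the conditions of Proposition~\ref{prop}, let $|f'|,|f''|\le M$ with $M\ge1$. Let $\omega$ be the probability that Algorithm~\ref{alg:w} resets $v$ or returns early. Define $F_y$ with $r=\mathrm{id}-f$, and write $\Pi F=F-\E[F\mid N]$. For unit $y\perp\one$, we have $\|w^\top y\|_{\psi_2}\le CM$ and
\[
\Big\|\frac{w^\top y}{p\tau}-\varepsilon^\top(I-K)y+\Pi F_y\Big\|_2\le C\{\beta+M\sqrt\kappa+M\omega^{1/4}\}.
\]
When Algorithm~\ref{alg:d} applies, both bounds hold for $\widetilde w$, with $C\sqrt{\delta+\beta}$ added to the second.
\end{lemma}

\begin{proof}
Let $\chi$ indicate that $v$ is not reset, and let $\zeta=\zeta(N)$ indicate that there is no early return. Unbiasedness gives $w^\top y=\Pi(w^\top y)$. Therefore
\[
w^\top y=A^\top y+\Pi(\zeta\chi U_y)-\Pi\{\zeta(\chi\bar\theta_S-\bar b_S)A^\top y\}-\Pi\Big(\zeta\sum_iA_ib_iy_i\Big).
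\]
The map $\Pi$ is an orthogonal projection in $L^2$ and at most doubles $\psi_2$ norms. Here $A^\top y=p\tau\varepsilon^\top y$ has $\psi_2$ norm at most $C$, so the third term has $\psi_2$ norm at most $C\beta$. The fourth does too, by Lemma~\ref{lem:round} conditionally on $N$. Lemma~\ref{lem:arm} now gives the first bound.

By H\"older's inequality, dropping $\zeta\chi$ from the second term costs at most $CM\omega^{1/4}$ in $L^2$. Replacing $U_y$ by
\[
p\,y^\top\theta=-p\tau\{\varepsilon^\top K^\circ y+F_y-\E F_y\}
\]
costs $CM\sqrt\kappa$, and replacing $K^\circ$ by $K$ costs $C\kappa$. Since $Ky\perp\one$, the map $\Pi$ fixes $\varepsilon^\top Ky$. This proves the second bound. For $\widetilde w$, apply Lemma~\ref{lem:round} given $A$, noting that $\nu_i(1-\nu_i)\le\delta+10\beta$.
\end{proof}

\begin{lemma}\label{lem:inactive}
Let $K=H$ and assume \eqref{eq:regime}. If $f$ is fixed and feasible for $L$ with slack $\eta$, then $\omega\to0$ uniformly in $H$.
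\end{lemma}

\begin{proof}
We may assume $f\not\equiv0$, so that $\inf f<0<\sup f$. The small-arm event has vanishing probability.

\medskip\noindent\textbf{Step 1: the budget check.} Put $\sigma_i=\sqrt{h_i/\kappa}\le1$. For a fixed smooth convex $\ell$, apply Lemma~\ref{lem:arm} to $g_i(x)=\sigma_i^{-1}\ell(\sigma_i\{f(x)-\E f(T_i)\})$, whose first two derivatives are uniformly bounded. This gives
\[
\frac1N\sum_{i\in S}\ell(\theta_i/s)\le\max_i\E\ell\{\sigma_if(Z)\}+o_P(1)\le\E\ell\{f(Z)\}+o_P(1).
\]
The first inequality also uses the uniform normal approximation of $T_i$. The second uses convexity and $\E f(Z)=0$. Moreover, $\bar\theta_S=o_P(s)$. Approximating $(x-t)_+$ uniformly by smooth convex functions shows that, before any reset,
\[
s^{-1}\Lambda_{A+v}(u)\le\Lambda_{f(Z)}(u)+o_P(1)
\]
for each $u$. This is uniform in $u$ because the functions are uniformly Lipschitz.

The left side is also at most $u\{\sup f+o_P(1)\}$, while $\Lambda_{f(Z)}(u)/u\to\sup f$ as $u\downarrow0$. The analogous statements with $-\inf f$ hold near $u=1$. Thus, with probability tending to one,
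\[
s^{-1}\Lambda_{A+v}\le(1+\eta)\Lambda_{f(Z)}\le(1-\eta)L\quad\text{on }[0,1].
\]

\medskip\noindent\textbf{Step 2: the bias check.} On $\{N\ge np/2\}$,
\[
|b_i|\le C\big\{|\E[\theta_i\mid A_i=1,N]|+\E[|\bar\theta_S|\mid N]+\beta P(\chi=0\mid N)\big\}.
\]
The last two terms do not depend on $i$. They are $o_P(s)$ by Lemma~\ref{lem:arm}, Step~1 and Markov's inequality.

For the first term, fix a value $k$ of $N$ and order the other $n-1$ participants at random. Treating the first $k-1$ generates the conditional law of $T_i$. Treating the first $N'$, for an independent $N'\sim\mathrm{Bin}(n-1,p)$, generates its unconditional law. The two scores differ by a constant times a sum of the $\alpha_{il}$ over a simple random sample of size $j=|k-1-N'|$. By \eqref{eq:facts}, that sum has second moment at most $2j/(n-1)$ given $j$. Since $\E\theta_i=0$ and $f$ is Lipschitz, the first term is at most $Cs\{(|N-np|+\sqrt n)/n\}^{1/2}=o_P(s)$, uniformly in $i$.
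\end{proof}

\section{A lower bound for arbitrary rules}

Assume \eqref{eq:regime} and even leverage. Put
\[
G=-H\varepsilon/\sqrt\kappa,\qquad\hat u(z)=N^{-1}\#\{i\in S:G_i>z\},\qquad d=-Hw/(ps).
\]

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(a)] In probability, $\hat u\to\bP$ uniformly, and the empirical law of $G_1,\dots,G_n$ tends to that of $Z$ in the quadratic Wasserstein distance.
\item[(b)] Every rule satisfies $\Reg(w,H)\ge\E[(np/N)^2\|d\|^2/n;\,N>0]$.
\item[(c)] Let $\psi$ be nondecreasing and Lipschitz, with $(\psi(G_i))_i\in\operatorname{range}(H)+\mathbb R\one$. If $\Lambda_w\le sL$, then
\begin{equation}\label{eq:dual}
\frac{\|d\|^2}n\ge\frac1n\sum_i\{2G_i\psi(G_i)-\psi(G_i)^2\}-\frac{2N}{np}\int L(\hat u(z))\,d\psi(z).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a fixed regular $g$, Lemma~\ref{lem:arm} with $g_i=\sqrt{\kappa/h_i}\,g$ gives $N^{-1}\sum_{i\in S}g(T_i)\to\E g(Z)$ in probability. Exchanging the arms gives the same limit over the complement of $S$. Since $G_i=\sqrt{h_i/\kappa}\,T_i+O(\sqrt\kappa)$, both empirical laws of $G$ converge weakly. Finally, $\varepsilon^\top H\varepsilon$ has mean $q\sim n\kappa\to\infty$ and variance at most $Cq$, so $\|G\|^2/n\to1$.

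(b) Average the expression defining the regret over an orthonormal basis of $\operatorname{range}(H)$, and use $q\le n\kappa$.

(c) Let $x=(\psi(G_i))_i$. We have $HA=-psG$, $Hx=Qx$ and $w-A\perp\one$. Hence
\[
d^\top x=G^\top x-(ps)^{-1}\sum_{i\in S}(w_i-1)x_i .
\]
Apply \eqref{eq:layer} under the uniform law on $S$, and use $\|d\|^2\ge2d^\top x-\|x\|^2$.
\end{proof}

By (a) and \eqref{eq:ratio}, for each fixed $t$,
\begin{equation}\label{eq:unif}
L(\hat u(z))\le\{1+o_P(1)\}L(\bP(z))\quad\text{uniformly over }|z|\le t\text{ and all profiles }L .
\end{equation}
This uniformity allows the profile to depend on the realization.

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\textbf{Step 1: upper bound.} Fix $L\in\cL$ and a feasible $f$, and run Algorithm~\ref{alg:w} with $K=H$. For large $n$ it is unbiased and respects $\cL$. The projection $\Pi$ fixes $\varepsilon^\top(I-H)y$, and $\|\Pi F_y\|_2^2\le\Var F_y$. Lemmas~\ref{lem:var}(b), \ref{lem:expand} and \ref{lem:inactive} therefore give
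\[
(p\tau)^{-2}\E(w^\top y)^2\le\|(I-H)y\|^2+\Var F_y+o(1),
\]
uniformly over $H$ and unit $y\perp\one$. The event $N<np-n^{3/4}$ has probability at most $e^{-2\sqrt n}$, and $|\widehat\mu_w(y)|\le1$ always. Off that event $np/N\le1+o(1)$. Thus
\begin{equation}\label{eq:upper}
n^2\tau^{-2}\,\E\,\widehat\mu_w(y)^2\le\|(I-H)y\|^2+\Var F_y+o(1).
\end{equation}
By Lemma~\ref{lem:var}(b), the regret is at most $\E\{Z-f(Z)\}^2+o(1)$. Optimize over $f$ and $L$ using Lemma~\ref{lem:one}(b).

\medskip\noindent\textbf{Step 2: lower bound.} Divide the participants as equally as possible into $\lfloor n/\lceil1/\kappa\rceil\rfloor$ strata. Their sizes $n_j$ satisfy $1\le\kappa n_j\le1+o(1)$. The leverages $1/n_j-1/n$ are even and at most $\kappa$. Every function of $G_i$ is constant on strata, so \eqref{eq:dual} applies to every nondecreasing Lipschitz $\psi$.

Given a realization with $\Lambda_w\le sL$, take $\psi(z)=r_L\{(-t)\vee(z\wedge t)\}$. These functions are $1$-Lipschitz, and $|\psi(0)|\le1$ because $\E r_L(Z)=0$. By Lemma~\ref{lem:lower}(a) and \eqref{eq:layer}, the average in \eqref{eq:dual} equals
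\[
2\int\cI(\bP)\,d\psi-\E\psi(Z)^2+o_P(1),
\]
uniformly in $L$. By Lemma~\ref{lem:one}(a), $\int L(\bP)\,d\psi\le\int\varphi(z)\,dz=1$. Using \eqref{eq:unif} and Lemma~\ref{lem:one}(a) again,
\[
\|d\|^2/n\ge2\int_{-t}^t\cM_L(\bP)\,dr_L-\E\psi(Z)^2-o_P(1).
\]
Over the whole line the integral equals $\E r_L(Z)^2=\rho(L)$, by \eqref{eq:layer}. The omitted tails contribute at most $2\bP(t)$. Also $\|\psi(Z)-r_L(Z)\|_2\le\|(|Z|-t)_+\|_2$. Hence $\|d\|^2/n\ge\rho(\cL)-\epsilon_t-o_P(1)$, where $\epsilon_t$ does not depend on $L$ and tends to zero as $t\to\infty$. Since $np/N\to1$ in probability, Lemma~\ref{lem:lower}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
(a) Regret is nonnegative by Lemma~\ref{lem:lower}(b), so assume $\Gamma=\Gamma(\cL)<1$. Hoeffding's inequality gives $P(|G_i|>z)\le C\bP(z/C_0)$ for $z\ge0$ and some $C_0=C_0(p)$. By \eqref{eq:ratio} with $u=\bP(z/C_0)$,
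\[
\E[\bar L(\hat u(z));\,N\ge np/2]\le C\bar L(\bP(z/C_0)),\qquad z\in\mathbb R .
\]
The right side is integrable because $\Gamma(\bar L)<\infty$. Use this bound for $|z|>t$ and \eqref{eq:unif} for $|z|\le t$, and let $t\to\infty$. We obtain $\int L(\hat u(z))\,dz\le\Gamma+o_P(1)$ uniformly over $L\in\cL$. Taking $\psi(z)=(1-\Gamma)z$ in \eqref{eq:dual} gives
\[
\|d\|^2/n\ge2(1-\Gamma)-(1-\Gamma)^2-2\Gamma(1-\Gamma)-o_P(1)=(1-\Gamma)^2-o_P(1).
\]
Apply Lemma~\ref{lem:lower}(b).

(b) For $0<a<\min\{1,\Gamma(\cL)\}$, Lemma~\ref{lem:one}(b) supplies $L\in\cL$ and a feasible $f$ with $\E f'(Z)=a$. Lemma~\ref{lem:var}(c) gives $\Var F_y\le(1-a)^2\|Hy\|^2+o(1)$. Insert this in \eqref{eq:upper}, and let $a$ approach its upper limit sufficiently slowly.

(c) By affine invariance, take the rows $x_i$ of the covariate matrix $\mathbf X$ to be standard Gaussian. Standard Gaussian concentration gives, in probability,
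\[
\|\mathbf X^\top Q\mathbf X/n-I\|\to0,\qquad\max_i\big|\|x_i\|^2/q-1\big|\to0,\qquad\|\bar x\|^2=O_P(q/n).
\]
Hence $h_i\sim q/n$ uniformly. Put $W_i=x_ix_i^\top-I$. Uniformly over unit $z\perp\one$,
\[
z^\top(H\circ H)z\le\frac{1+o_P(1)}{n^2}\Big\|\sum_iz_i(x_i-\bar x)(x_i-\bar x)^\top\Big\|_F^2 .
\]
The matrix inside the norm differs from $\sum_iz_iW_i$ by at most $2\|\mathbf X\|\|\bar x\|=O_P(\sqrt q)$. It therefore suffices to show that the Gram matrix of the $W_i$ has norm $o_P(nq)$.

Its diagonal is uniformly $O_P(q^2)=o_P(nq)$. Let $\Xi$ be its off-diagonal part. The $W_i$ are centered, with covariance twice the identity on symmetric matrices. In the expansion of $\E\operatorname{tr}\Xi^4$, a term with four distinct indices therefore equals $8q(q+1)$. Every other term is at most $\E\langle W_1,W_2\rangle^4\le C\E\|W_1\|_F^4\le Cq^4$, by H\"older's inequality and the moment bound for Gaussian quadratic forms. Thus $\E\|\Xi\|^4\le C(n^4q^2+n^3q^4)=o(n^4q^4)$.
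\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A deletion rule has $w_i\le1/(1-\delta)$. For any $c''>c$ it eventually respects the profile $c''u$, so Theorem~\ref{thm:worst} gives a lower bound.

Conversely, fix $0<c'<c$ and run Algorithm~\ref{alg:w} with the profile $c'u$, so that $w_i\le1+c's$. For large $n$, either $w=A$ or $\lfloor\delta N\rfloor/N\ge\delta-2/(np)\ge c's$. Algorithm~\ref{alg:d} thus applies, and Lemma~\ref{lem:expand} shows that \eqref{eq:upper} holds for $\widetilde w$. Optimize over $f$, let $c'$ and $c''$ tend to $c$, and use the continuity of the third row of Table~\ref{tab}. For diffuse $H$, argue as in Theorem~\ref{thm:best}(b), since the profile $c'u$ has $\Gamma=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We treat $a=1$ and suppress that index. The other arm is symmetric.

\medskip\noindent\textbf{Step 1: construction.} Let $H$ project onto the centered evaluations of $\mathcal B_n$. Put $\kappa_0=\delta\sqrt{q_n/n}$, so that $n\kappa_0/q_n\to\infty$ and $\kappa_0/\delta^2\to0$. Let $J$ be the diagonal matrix indicating $H_{ii}\le\kappa_0$. At most $q_n/\kappa_0=o(n)$ of its diagonal entries are zero. The matrix $K=QJHJQ$ is admissible with $\kappa=4\kappa_0$ for large $n$, since
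\[
K_{ii}=\|HJQe_i\|^2\le(\sqrt{\kappa_0}+n^{-1/2})^2 .
\]

Run Algorithm~\ref{alg:w} with $L=\infty$ and $f(x)=c\tanh(x/c)$, where $c=\delta/(40s)\to\infty$. Then $\|w-A\|_\infty\le\delta/2$. Since $n\delta\to\infty$, Algorithm~\ref{alg:d} applies. We may take $M=1$, and $|r'(x)|\le|x|/c$ gives $\|r'(T_i)\|_*\le1/c$. Conditionally on $O_1,\dots,O_n$, Lemmas~\ref{lem:var}(a) and \ref{lem:expand} yield, for all $y\perp\one$,
\begin{equation}\label{eq:key}
\|\widetilde w^\top y-p\tau\varepsilon^\top(I-K)y\|_2\le o(1)\|y\|,\qquad\|\widetilde w^\top y\|_{\psi_2}\le C\|y\| ,
\end{equation}
where the $o(1)$ term is deterministic.

\medskip\noindent\textbf{Step 2: a fixed function.} Fix $g\in\mathcal V$. Put $\mathbf g=(g(O_i))_i$, $\mathbf m=(mg(X_i))_i$ and $y=Q\mathbf g$. We claim that $\|Hy-Q\mathbf m\|=o_P(\sqrt n)$. In case (i), this is the consistency of least squares. In case (ii), the entries of $\mathbf g-\mathbf m$ are bounded, and are independent and centered given the covariates. Hence $\E\|H(\mathbf g-\mathbf m)\|^2\le Cq_n=o(n)$. Also $\E\|(Q-H)\mathbf m\|^2$ is at most $n$ times the squared distance from $mg$ to $\mathcal B_n$. This proves the claim.

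The squared entries of $\mathbf g$ and $\mathbf m$ are i.i.d.\ and integrable, so any $o(n)$ of them sum to $o_P(n)$. Therefore
\[
\|Ky-Q\mathbf m\|\le\|(I-J)y\|+\|Hy-Q\mathbf m\|+\|(I-J)Q\mathbf m\|=o_P(\sqrt n).
\]
Let $\mathbb P_n$ be the empirical law of all the $O_i$. We have $(\widetilde P-\mathbb P_n)g=\widetilde w^\top y/N$ and $\tau\varepsilon_i=A_i/p-1$. Since $\mathbb P_n(g-mg)=o_P(1)$, the first part of \eqref{eq:key} gives
\[
\sqrt n(\widetilde P-\mathbb P_n)g=\frac1{\sqrt n}\sum_i\Big(\frac{A_i}p-1\Big)\{g(O_i)-mg(X_i)\}+o_P(1).
\]
Adding $\sqrt n(\mathbb P_n-P)g$ proves \eqref{eq:IF} for this $g$.

\medskip\noindent\textbf{Step 3: uniformity.} By the second part of \eqref{eq:key}, the process $g\mapsto n^{-1/2}\widetilde w^\top Q\mathbf g$ has conditionally sub-Gaussian increments in the $L^2(\mathbb P_n)$ metric. Dudley's bound and the VC entropy bound make it asymptotically $L^2(P)$-equicontinuous, exactly as for the symmetrized process in van der Vaart and Wellner (1996, Theorem~2.5.2). The left side of \eqref{eq:IF} is thus asymptotically equicontinuous.

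The sum on the right is the empirical process of the functions $Ag/p$, minus the conditional expectation given $(X_i,A_i)_{i\le n}$ of the empirical process of the functions $(A/p-1)g$. Both empirical processes are asymptotically equicontinuous in mean, and Jensen's inequality passes this property to the conditional expectation. Since $\mathcal V$ is totally bounded, \eqref{eq:IF} holds uniformly.

The two arms therefore converge jointly to a centered Gaussian process with uniformly continuous paths, and the functional delta method applies (van der Vaart, 1998, Theorem~20.8). In case (i), the summands in \eqref{eq:IF} are the influence functions of the SBW distributions in Irish et al.\ (2026). In case (ii), they are the efficient influence functions (Hahn, 1998), and Hadamard differentiable maps preserve efficiency (van der Vaart, 1998, Section~25.7).
\end{proof}

\end{document}
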